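# Safe Exponents: When Symmetric Multiplicative Updates Converge and When They Cycle

Claude

*Autonomous unpublished manuscript*

***Abstract*—When one factor matrix fills several modes of a nonnegative factorization, to which power should its multiplicative update be raised? Exponents 1/3, 1/2 and 0.98 are all in use. Does any of them guarantee convergence? We prove that none does. For every exponent in [1/3, 1), some positive symmetric matrix has a positive start from which the iterates approach a cycle with no stationary point. We also determine what is safe: (a) on positive semidefinite data, the update always converges *if and only if* the exponent is at most 1/3; (b) on arbitrary symmetric data, it never increases the error *if and only if* the exponent is at most (√5−1)/4 ≈ 0.309, and it then converges to a KKT point; (c) for symmetric tensors of order d, the threshold in (b) becomes 2/(d+√(9d²−8d)).**

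## I. INTRODUCTION

If a co-authorship network is factorized by multiplicative updates, will the factors ever settle? Authors index two modes, so the same matrix occurs twice in the model and the Lee–Seung descent argument [2] does not apply.

The usual remedy is to raise the update ratio to a power $\eta<1$. TensorCast, by Araujo, Ribeiro and Faloutsos [1], takes a cube root with the stated aim of guaranteeing convergence. Its appendix lists the evidence: 1/2 was proposed without proof, 1/3 is justified for positive semidefinite (PSD) matrices, and 0.98 works in experiments. However, a nonempty graph without self-loops never has a PSD adjacency matrix.

*Informal Problem.* ***Safe Exponents***
**Given** a nonnegative factorization with a repeated factor.
**Find** the exponents that work for all data and all positive starts.

Is the gap between 1/3 and 0.98 only a weakness of the known proofs? It is not. The contributions are:

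1) **Cycles**: every $\eta\ge1/3$ can fail to converge, including the cube root itself (Theorem 4).
2) **Exact convergence threshold**: on PSD data, the safe exponents are precisely $0<\eta\le 1/3$ (Corollary 2).
3) **Exact descent threshold**: we find the largest monotone exponent for every tensor order (Theorems 1 and 3).
4) **A repair**: up to that exponent, the whole unmodified sequence converges to a KKT point (Theorem 2).

## II. BACKGROUND

**Notation.** The symbols $\otimes$ and $\oslash$ denote entrywise product and division, and $\boxtimes$ denotes the Kronecker product. The power $\eta>0$ acts entrywise. $J$ is an all-ones matrix, and "positive" means entrywise positive.

### A. Multiplicative Updates

Let $f=P-Q+\text{const}$, where $P$ and $Q$ are polynomials with nonnegative coefficients, $\deg P\le m$ and $\deg Q\le d$. We assume that every variable occurs in both. For $x>0$, define

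$$p_i=x_i\partial_iP,\qquad q_i=x_i\partial_iQ,\qquad r_i=q_i/p_i,\qquad x_i^+=x_i\,r_i^{\eta}.\tag{1}$$

A *KKT point* satisfies $x\ge0$, $\nabla f\ge0$ and $x_i\partial_if=0$ for all $i$.

### B. Symmetric and Coupled Factorizations

All data are nonnegative and have no all-zero row or slice. For a symmetric matrix $Y$ and $f=\|Y-AA^\top\|_F^2$, we have $(m,d)=(4,2)$, and (1) reads

$$A^+=A\otimes\big(YA\oslash AA^\top A\big)^{\eta}.\tag{2}$$

For a symmetric tensor of order $d$ and $f=\frac12\|\mathcal Y-\sum_j a_j\circ\dots\circ a_j\|_F^2$, we have $m=2d$.

TensorCast's updates are the instances of (1) for

$$f=\Big\|\mathcal X-\sum_j a_j\circ b_j\circ t_j\Big\|_F^2+\frac\alpha2\Big\|\mathcal Y-\sum_j a_j\circ a_j\circ t_j\Big\|_F^2.$$

Its $A$-step has $(m,d)=(4,2)$ and $\eta=1/3$. Its $B$- and $T$-steps have $(m,d)=(2,1)$ and $\eta=1$.

### C. Three Tools

**Łojasiewicz inequality** [11]. Given a polynomial $g$, a compact set and a number $g_*$, there are $\theta\in[1/2,1)$ and $C$ such that $|g-g_*|^\theta\le C\|\nabla g\|$ at all points of the set where $|g-g_*|$ is small enough.

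**Stable manifold theorem** [13, §5]. Let a smooth map, not necessarily invertible, have a fixed point. Let $E^s$ be the spectral subspace of its derivative for the eigenvalues of modulus below 1. Then there is a $C^1$ manifold through the fixed point, tangent to $E^s$, whose orbits converge to that point.

**Robust zeros.** We say that a continuous map $F$ into $\mathbb R^k$ has a *robust zero* if there are a box $\mathcal B=\prod_i[-\varepsilon_i,\varepsilon_i]$ and a continuous map $\xi$ on $\mathcal B$ with $|F_i(\xi(\rho))-\rho_i|<\varepsilon_i$ for all $i$ and $\rho$. Then:

- **(R1)** $F$ vanishes somewhere on $\xi(\mathcal B)$. This is Brouwer's theorem for $\rho\mapsto\rho-F(\xi(\rho))$.
- **(R2)** Every continuous map close enough to $F$ on the compact set $\xi(\mathcal B)$ has a robust zero.
- **(R3)** Let $\tilde F(\cdot,s)$ be jointly continuous with $\tilde F(\cdot,s_0)=F$. Let $F'(s)$ be a local homeomorphism with $F'(s_0)=0$. Then $(\tilde F,F')$ has a robust zero with $s$ as close to $s_0$ as desired. To see this, take $s=F'^{-1}(\rho')$ with $\rho'$ in a small box.

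## III. RELATED WORK

### A. *Choice of Exponent*

Lee and Seung [2] proved descent with exponent 1 when no factor is repeated. Welling and Weber [3] proposed $1/d$ for a factor repeated $d$ times, and Ermiş et al. [6] used 0.98, as reported in [1]. For (2), descent is known at $\eta=1/4$ for all data (Yang and Oja [5]) and at $\eta=1/3$ for PSD data (He et al. [4]).

These proofs minimize a separable upper bound, a method that Lange and Zhou [7] developed for general signomials. We use their arithmetic–geometric mean (AM–GM) bound on $P$. We do not linearize $Q$. Instead, we charge the growth of $P$ to the individual monomials of $Q$.

### B. *Convergence of the Iterates*

Descent alone does not give convergence. Lin [8] proves stationarity of limit points for a modified update. The recent tensor analyses of Hood and Schein [9] and Leplat [10] treat distinct factors and keep all entries above a fixed $\epsilon>0$. Our convergence proof adapts the Łojasiewicz argument of Absil, Mahony and Andrews [12]. Our counterexamples use the standard max-plus limit known as ultradiscretization [14]. Table I summarizes the comparison.

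TABLE I
EXPONENTS FOR A REPEATED FACTOR

| Question | Earlier work | This paper |
|---|---|---|
| Descent, any symmetric matrix | $1/4$ [5] | iff $\eta\le(\sqrt5-1)/4$ |
| Descent, order $d$ | $1/(2d)$, from [7] | iff $\eta\le\eta_d$ |
| Convergence, PSD matrix | descent at $1/3$ [4] | iff $\eta\le1/3$ |
| Convergence at $1/3$, $1/2$, $0.98$ | used in [1], [3], [6] | false in general |

## IV. PROPOSED: THE EXPONENT $\eta_d$

**Problem 1.** ***Largest Monotone Exponent***
***Given*** *the order $d$.*
***Find*** *all $\eta$ for which no step of the symmetric update increases the error.*

We show that the answer is $\eta\le\eta_d$, where

$$\eta_d=\frac{2}{d+\sqrt{9d^2-8d}},\qquad \eta_1=1,\quad \eta_2=\frac{\sqrt5-1}{4},\quad \eta_3\approx0.1896.$$

**Overview.** We prove descent, deduce convergence, and then show that descent fails above $\eta_d$. Throughout this section, let

$$b=\frac{\eta}{1+(d-1)\eta},\qquad \chi(r)=\frac{r(r^b-1)}{b}-r+1,\qquad \kappa=\frac{\eta}{d(1+d\eta)}.$$

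Since $\chi'(r)=(1+b)(r^b-1)/b$, the function $\chi$ is positive except at $r=1$. The key condition is

$$m\eta\le1+b.\tag{3}$$

For $m=2d$, it says $2d(d-1)\eta^2+d\eta\le1$, which is $\eta\le\eta_d$.

### A. Descent

**Lemma 1.** *Under (3), all $r_1,\dots,r_d>0$ satisfy*

$$\prod_k r_k^\eta-1-\sum_k\frac{r_k^{m\eta}-1}{m\,r_k}\ \ge\ \kappa\sum_k\frac{\chi(r_k)}{r_k}.$$

*Proof.* Put $R=\prod_kr_k^\eta$, $\Sigma=\sum_k1/r_k$, $a=m\eta-1$ and $\beta=m\eta/(1+d\eta)$. Condition (3) is equivalent to $\beta\eta\ge a$.

Apply AM–GM with weight $\beta$ on $R$, weight $\beta\eta-a$ on $1/r_k$, and weight $\beta\eta$ on every other $1/r_j$. The weights sum to 1, so

$$r_k^a\le\beta(R+\eta\Sigma)-a/r_k.$$

Summing over $k$ shows that the left side of the lemma is at least

$$\frac{R+\eta\Sigma}{1+d\eta}-1.$$

A second use of AM–GM gives $R+\eta\sum_{j\ne k}1/r_j\ge(\eta/b)\,r_k^b$. Therefore $R+\eta\Sigma-(1+d\eta)\ge\eta\chi(r_k)/r_k$. Average this over $k$. □

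**Theorem 1.** *Under (3),*

$$f(x)-f(x^+)\ge\kappa\sum_ip_i\,\chi(r_i).\tag{4}$$

*If $Q$ is convex, one may take $d=1$ in (3) and (4), so that the condition becomes $(m-1)\eta\le1$.*

*Proof.* The step multiplies a monomial by $\prod r_i^\eta$, taken over its variables with multiplicity. For a monomial of $P$, pad this product with ones to $m$ factors. AM–GM bounds it by $1+\sum(r_i^{m\eta}-1)/m$. Hence

$$P(x^+)-P(x)\le\sum_ip_i\frac{r_i^{m\eta}-1}{m}=\sum_iq_i\frac{r_i^{m\eta}-1}{m\,r_i}.$$

For each monomial of $Q$, pad its ratios with ones to length $d$, apply Lemma 1, and multiply by the monomial's value. Summing gives

$$Q(x^+)-Q(x)-\sum_iq_i\frac{r_i^{m\eta}-1}{m\,r_i}\ge\kappa\sum_ip_i\chi(r_i).$$

This proves (4). If $Q$ is convex, replace it by its tangent plane at $x$. The step is unchanged, and the new objective majorizes $f$ with equality at $x$. □

### B. Convergence

**Theorem 2.** *Assume either hypothesis of Theorem 1. Suppose also that $\deg Q<m$ and that $P$ contains every monomial $x_i^m$. Then (1) converges to a KKT point from every positive start.*

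*Proof.* The function $f$ is coercive on the orthant, so the iterates $x(t)$ are bounded and $f(x(t))$ decreases to a limit $f_*$. Let $e_t=f(x(t))-f_*$ and $\Delta_t=e_t-e_{t+1}$. Below, $c$ and $C$ denote positive constants.

For $0<\gamma\le(1+b)/2$ we have $\chi(r)\ge c\,(r^\gamma-1)^2$. Indeed, $\chi(0)=1$, $\chi''(1)>0$, and $\chi(r)\sim r^{1+b}/b$ at infinity.

Take $\gamma=m\eta/2$ and use $p_i\ge c\,x_i^m$. Then (4) gives

$$\|x(t+1)^{m/2}-x(t)^{m/2}\|^2\le C\Delta_t.\tag{5}$$

Taking $\gamma=1/2$ gives, at $x(t)$,

$$\sum_ix_i(\partial_if)^2=\sum_ip_i(\sqrt{r_i}-1)^2\big(\sqrt{\partial_iP}+\sqrt{\partial_iQ}\big)^2\le C\Delta_t.\tag{6}$$

The left side is $\frac14\|\nabla g(\sqrt x)\|^2$ for the polynomial $g(y)=f(y\otimes y)$. The Łojasiewicz inequality therefore yields $e_t^\theta\le C\sqrt{\Delta_t}$ for large $t$.

If some $e_t$ is zero, the sequence is eventually constant. Otherwise, concavity gives

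$$\sqrt{\Delta_t}\le C\Delta_t/e_t^\theta\le C'\big(e_t^{1-\theta}-e_{t+1}^{1-\theta}\big).$$

This is summable, so by (5) the iterates converge to some $x^*$. By (6), $x_i^*\,\partial_if(x^*)=0$.

Suppose $\partial_if(x^*)<0$. Then $r_i>1$ eventually, so $x_i(t)$ eventually increases and $x_i^*>0$. This is a contradiction. □

**Corollary 1.** *The order-$d$ symmetric update converges to a KKT point for $\eta\le\eta_d$. So does (2) for PSD $Y$ and $\eta\le1/3$.*

*With exponent $\eta\le\eta_2$ in its $A$-step, TensorCast's alternating factorization is monotone. It converges to a KKT point whenever all column norms stay in a compact subset of $(0,\infty)$.*

*Proof.* Only the last claim is not immediate. Its hypothesis gives $p_i\ge c\,x_i^2$ in all three blocks. Take $\gamma$ equal to the block's exponent. This shows that a sweep with decrease $\Delta_t$ moves the factors by $O(\sqrt{\Delta_t})$, which replaces (5). Since $\nabla f$ is Lipschitz on bounded sets, (6) holds at the start of each sweep. The rest of the proof is unchanged. □

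### C. Optimality

**Theorem 3.** *For $d\ge2$ and $\eta>\eta_d$, there are a symmetric tensor of order $d$ and a positive $A$ at which one step increases $f$. For $d=2$, the data is a weighted star graph.*

*Proof.* Use indices $0,\dots,n$. Let $\mathcal Y$ equal $y$ at the permutations of $(0,j,\dots,j)$ for $1\le j\le n$, and zero elsewhere. Take the $n$ columns $a_j=\beta e_j+\varepsilon e_0$. Then

$$P=\tfrac n2\big[(\beta^2+\varepsilon^2)^d+(n-1)\varepsilon^{2d}\big],\qquad Q=nd\,y\,\beta^{d-1}\varepsilon.$$

By symmetry, the update of $A$ is the update (1) of $(\beta,\varepsilon)$.

Set $\beta=1$, $\varepsilon=(n-1)^{-1/(2d-2)}$, $\rho=2/(1+b)$ and $y=\varepsilon^{1-\rho}$. As $n\to\infty$, the two ratios satisfy $r_\varepsilon\asymp\varepsilon^{-\rho}$ and $r_\beta\asymp y\varepsilon=\varepsilon^{b\rho}$. Thus

$$P/n\asymp1,\qquad Q^+/n\asymp\varepsilon^{b\rho(1+(d-1)\eta)-\eta\rho}=1,\qquad P^+/n\ge c\,\varepsilon^{2-2d\eta\rho}.$$

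The last exponent is negative because $2d\eta>1+b$. Hence $f^+-f\ge P^+-Q^+-P>0$ for large $n$.

All denominators of the full update are positive at $A$, since all $\langle a_j,a_k\rangle$ are positive. The update is therefore continuous there, and a small positive perturbation of $A$ also works. □

## V. COUNTEREXAMPLES

One increase of the error does not rule out convergence. This section shows that increases can recur forever.

**Theorem 4.** *For every $\eta\in[1/3,1)$ there are a positive symmetric $Y$ and a positive start from which (2) approaches a nonconstant periodic orbit. No limit point is a KKT point. If $\eta>1/3$, then $Y$ can be chosen PSD.*

For $\eta\ge1$, the scalar instance $Y=1$ gives $a^+=a^{1-2\eta}$, which does not converge from $a\ne1$. Together with Corollary 1, this gives an exact threshold.

**Corollary 2.** *Update (2) converges for all PSD data and all positive starts if and only if $\eta\le1/3$.*

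The proof of Theorem 4 answers four questions:

Q1. **Reduction**: Which simpler systems can (2) simulate?
Q2. **Feedback**: How can one overshoot pay for the next?
Q3. **Above 1/3**: What cycles on PSD data?
Q4. **At 1/3**: What cycles under the cube root?

### *Q1 - Reduction*

A *network* has real variables, which stand for logarithms of entries. They are grouped into *cells*. A cell is either a single variable $x$ or a pair $(x,v)$, in which $v$ is called the *gate*.

Each variable $y$ has a finite *floor* $c_y$ and a *drive* $g_y$. Each cell has a *loop* $\ell$. Variables in different cells are joined by symmetric *edges* $w_{yy'}$. Drives, loops and edges are $-\infty$ unless specified. All variables update simultaneously:

$$y^+=y+\eta\,(G_y-H_y),\qquad G_y=\max\Big(g_y,\ \ell+y,\ \max_{y'}(w_{yy'}+y')\Big),\tag{7}$$

$$H_x=\max(c_x,3x,3v),\qquad H_v=\max(c_v,3v,v+2x).$$

The term $3v$ is omitted in a cell without a gate. Every $G_y$ must be finite.

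The *residuals* of an $L$-periodic sequence of states are the numbers $y(t+1)-y(t)^+$. Regard them as a function of the sequence and of the finite edge weights. The network *cycles robustly* if this function has a robust zero and every sequence in $\xi(\mathcal B)$ is nonconstant. It is *dominant* if, throughout $\xi(\mathcal B)$, every loop is finite and exceeds every edge.

**Lemma 2.** *Let $0<\eta<1$. If a network cycles robustly, then the first two claims of Theorem 4 hold for this $\eta$. If it is also dominant, then $Y$ can be chosen PSD.*

The proof is in the Appendix.

### *Q2 - Feedback*

Suppose that steering some variables from outside makes another variable $z$ spike once per period. If the spike is high enough, time-shifted copies of the network can steer one another.

Formally, call some variables *controls*, and let $z$ be a non-control with finite drive. Take an $L$-periodic sequence, $L\ge2$, in which all non-controls obey (7). For a control $u$, the input it would need in order to obey (7) is

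$$h_u(t)=\frac{u(t+1)-u(t)}{\eta}+H_u(t).$$

**Lemma 3.** *Suppose that, for all controls $u$, all times $s,t$ and all $k\not\equiv0 \pmod L$:*

- **(C1)** $G_u(t)<h_u(t)$;
- **(C2)** $h_u(s)+z(k)-z(0)<h_u(t)$;
- **(C3)** $h_u(s)+u(t)-z(0)<g_z$;
- **(C4)** *all sufficiently small residuals of the non-controls are attained by an $L$-periodic sequence that depends continuously on them and equals the given sequence at zero.*

*Then $2L$ copies of the network, joined by edges with weights arbitrarily close to the numbers $h_u(t)-z(0)$, cycle robustly.*

*Proof.* Index the copies by $(j,\pm)$ with $j\in\mathbb Z_L$. Let copy $(j,\pm)$ follow the given sequence delayed by $j$. Join each control $u$ of copy $(j,\pm)$ to $z$ of copy $(j',\mp)$ with weight $h_u(j'-j)-z(0)$.

At time $t$, this edge offers $u$ the input $h_u(j'-j)-z(0)+z(t-j')$. By (C1) and (C2), the strictly largest input comes from $j'=t$. It equals $h_u(t-j)$, as required. By (C3), the new inputs to $z$ are strictly below its drive. So (7) holds everywhere.

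Given small residuals, first use (C4) in each copy. The strict inequalities persist. Each equation of a control then involves one new weight, which affects no other equation, and we solve for that weight. This gives a continuous local right inverse of the residual map, hence a robust zero. The sequences are nonconstant by (C2). □

The next lemma returns a variable to a prescribed position.

**Lemma 4.** *Let $-3D<g<3v_0$ and $x',x''\le-D$. For every large $n$ there is a nonincreasing sequence $v(0),\dots,v(n)$ from $v_0$ to $-D$, with steps at most $1/100$, such that the solution of*

$$x(t+1)=x(t)+\eta\,(g-3v(t)),\qquad x(0)=x',$$

*stays at or below $-D$ and has $x(n)=x''$.*

*Proof.* Let $v(t)$ be $v_0-(t-s)/100$ clipped to $[-D,v_0]$, where $0\le s\le n-100(v_0+D)$. As $n\to\infty$, the value $x(n)$ tends to $+\infty$ for the smallest $s$ and to $-\infty$ for the largest. By continuity, some $s$ gives $x''$. The increments of $x$ are nondecreasing, so $x\le\max(x',x'')$. □

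### *Q3 - Above 1/3*

**The range $2/3<\eta<1$.** Use a single variable with drive $0$, floor $-3$ and loop $-2$. It has the orbit $1\mapsto1-3\eta\mapsto1$. The map is affine near these two points, with slopes $1-3\eta$ and $1$. Their product is not 1, so the residual map is locally invertible. The network cycles robustly and is dominant.

**The range $1/3<\eta\le2/3$.** Put $D=3/(3\eta-1)\ge3$. Use one cell $(z,v)$ with loop $0$, drive $g_z=0$, and floors $c_z=-3D-1$ and $c_v=5/2$. The gate is the control. It will stay at or above $-D-1/3$, so

$$z^+=z+\eta\big(\max(z,0)-3\max(z,v)\big).$$

Start with $z(-1)=v(-1)=v(0)=-D$. Then $z(0)=3$ and $z(1)=3(1-2\eta)\in[-1,1]$. Set $v(1)=-D-\eta\max(0,\frac72-D)$. Next raise $v$ to $1/10$ in steps of at most $1/100$, and hold it there.

While $v\le0$, the bound $|z|\le1$ persists. Indeed, $z\ge0$ gives $z^+=(1-2\eta)z$, and $z<0$ gives $z\le z^+\le(3\eta-1)|z|$. While $v\ge0$, the variable $z$ does not increase. At $v=1/10$, it drops by at least $\eta/5$ per step.

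Choose a time $t_1$ with $v=1/10$ and $z\le-D$. From there, Lemma 4 returns the cell to $z=v=-D$ and closes the period.

Away from time 0 we have $z\le1$, so $H_v=5/2$. At time 0 we have $H_v=\max(\frac52,6-D)$, and the choice of $v(1)$ gives $h_v(0)=5/2$. Thus $h_v\in[\frac94,\frac{11}4]$ at all times. Conditions (C1)–(C3) follow from

$$\tfrac1{10}<\tfrac94,\qquad \tfrac{11}4+1-3<\tfrac94,\qquad \tfrac{11}4+\tfrac1{10}-3<0.$$

For (C4), keep $z(t_1+1)$ and all gate values except $v(t_1)$ fixed. The prescribed residuals determine the next $L-1$ values of $z$ in turn. In the remaining equation $H_z=3v(t_1)$, so we solve it for $v(t_1)$.

Lemma 3 now applies. Its edges are negative and all loops are zero, so the resulting network is dominant.

### *Q4 - At 1/3*

At $\eta=1/3$, a constant drive no longer produces a spike. We use a chain of variables, each of which rises for one step and then falls. The ratio of the fall to the depth of the peak grows along the chain. The last variable can therefore trigger $z$ and drop away before $z$ pulls it back.

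**The network.** Put $K=50$ and $D=3^K+7$. For $1\le k\le K+1$, take a cell $(x_k,v_k)$ with both floors $-3D$. Also take a control $u_k$, alone in its cell, with floor $1/2$. Write $z=x_{K+1}$.

The drive $g_k$ of $x_k$ is $-3^K$ for $k\le K$, and $g_{K+1}=-1$. The edges $u_kv_k$ have weight 0, as do the edges $x_kx_{k+1}$ for $k<K$. The edge $x_Kz$ has weight 7.

A neighbor at or below $-D$ never contributes more than $g_k$ to $G_{x_k}$.

**Firing.** Keep all $u_k=0$ and start from

$$x_k(0)=-D-(k-1)(D+g_k/3),\qquad v_k(0)=-kD.$$

Both variables rise linearly and reach $-D$ at time $k-1$. Hence $v_k(k)=0$ and $x_k(k)=G_{x_k}(k-1)/3$. Induction on $k\le K$ gives

$$G_{x_k}(k-1)=-3^{K-k+1},\qquad x_k(k)=-3^{K-k},$$

$$G_{x_k}(k)=-k\,3^{K-k+1},\qquad x_k(k+1)=-(k+1)3^{K-k}.$$

For $k=1$, both inputs are the drive. For $k>1$, they are $x_{k-1}(k-1)$ and $x_{k-1}(k)$. In particular, $x_k(k+1)\le-51$ for all $k\le K$, and $z(K+1)=(7-1)/3=2$.

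**Decay.** We show by induction on time that $x_k(t)\le-18$ for $k\le K$ and $t\ge k+1$. As long as this holds:

- Each gate $v_k$ with $k\le K$ stays at 0 from time $k$ on.
- Each $x_k$ with $k<K$ has input at most $-1$ from time $k+1$ on, so it falls by at least $1/3$ per step.
- $G_z=-1$ from time $K+1$ on.

From time $K+1$, the pair $(z,v_{K+1})$ therefore takes the values

$$(2,0),\quad(-\tfrac13,-\tfrac43),\quad(-\tfrac13,-\tfrac23),\quad(-\tfrac13,-\tfrac29),\quad(-\tfrac49,0).$$

After that, the gate stays at 0 and $z$ falls by $1/3$ per step. The total rise of $x_K$ after time $K+1$ is at most

$$\tfrac13\sum_{t\ge K+1}\max\big(0,7+z(t)\big)\le\tfrac13(9+20+70)=33.$$

So $x_K\le-51+33=-18$, which closes the induction. Once $z\le-8$, the variable $x_K$ also falls by at least $1/3$ per step. Hence at some time $t_1$ all gates are 0 and all $x_k$, including $z$, are at most $-D$.

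**Reset.** While all $x_k\le-D$, the cells evolve independently. We may prescribe the gates freely, provided that we set

$$u_k(t)=3\big(v_k(t+1)-v_k(t)\big)+3\max(v_k(t),-D).$$

Fix a large $n'$. Apply Lemma 4, with one common length, to bring each gate to $-D$ and each $x_k$ to $x_k(0)-n'(D+g_k/3)$. During this phase $u_k(t)=3v_k(t+1)$. So $u_k$ moves from 0 to $-3D$ in steps of at most $3/100$.

Over the next $n'$ steps, prescribe

$$v_k=-D-Dn'\tau^2(1-\tau)-(k-1)D\tau,\qquad \tau=0,\tfrac1{n'},\dots,1.$$

Here $v_k\le-D$, so $x_k$ rises linearly to $x_k(0)$. The gate ends at $v_k(0)=-kD$, and the period closes.

The time derivative of this gate trajectory is $D(3\tau^2-2\tau)-(k-1)D/n'\le D$. Hence $u_k\le0$, and $u_k$ returns from $-3D$ to 0 in steps of size $O(1/n')$. Choose $n'$ so that these steps are at most $1/12$.

**Verification.** We have $H_{u_k}=1/2$, so $h_{u_k}\in[\frac14,\frac34]$. All $u_k$ and $v_k$ are at most 0. So is $z$, except at its spike of height 2. Move the time origin to the spike. Conditions (C1)–(C3) follow from

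$$0<\tfrac14,\qquad \tfrac34-2<\tfrac14,\qquad \tfrac34-2<-1.$$

For (C4), fix all $x_k(t_1+1)$ and run the equations of the $x_k$ forward with the prescribed residuals. Solve the equations at time $t_1$ for the values $v_k(t_1)$, as in Q3. Then solve each gate equation for $u_k(t)=G_{v_k}(t)$.

Lemma 3 gives a network that cycles robustly. Applying Lemma 2 to the networks of Q3 and Q4 proves Theorem 4. □

## VI. CONCLUSIONS

The exponent decides whether a symmetric multiplicative update has a convergence guarantee:

1) **PSD matrices**: the guarantee holds exactly up to $1/3$.
2) **General matrices**: it fails at $1/3$ and above. Replacing $1/3$ by $0.309$ restores it at the same cost per iteration.
3) **Tensors**: descent holds exactly up to $\eta_d$, and convergence follows.

Two questions remain open. For indefinite matrices, the exact convergence threshold is located only between $(\sqrt5-1)/4$ and $1/3$. Also, our cycling instances are very large, and we do not show that their bad starts have positive measure. They refute a universal guarantee but are consistent with the observed success of larger exponents.

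## APPENDIX: FROM NETWORKS TO MATRICES

We prove Lemma 2 in five steps. Each parameter is fixed before the next one is chosen. All estimates are uniform on the current compact set $\xi(\mathcal B)$.

### Step 1: Removing the drives

Add a one-variable cell $y_0$ with floor 0 and loop $2\mu$. Replace each finite drive $g_y$ by an edge from $y$ to $y_0$ of weight $g_y-\mu$. At $y_0=\mu$, the old equations are unchanged.

For large $\mu$ and $y_0$ near $\mu$, the new equation is $y_0^+-\mu=(1-2\eta)(y_0-\mu)$. Its periodic residual map is invertible because $|1-2\eta|<1$. By (R3), the network still cycles robustly. Dominance is preserved for large $\mu$.

### Step 2: Replacing maxima by sums

Write $\hat y=e^{\lambda y}$ for all variables and parameters, with $\hat v=0$ for an absent gate. Consider

$$\hat y^+=\hat y\left(\frac{\hat\ell\,\hat y+\sum_{y'}n_{y'}\hat w_{yy'}\,\hat y'}{\hat c_y+\pi_y}\right)^{\eta}.\tag{8}$$

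Here $n_{y'}$ is 2 for gates and 1 otherwise, and

$$\pi_x=\hat x^3+6\hat x\hat v^2+2\hat v^3,\qquad \pi_v=3\hat v(\hat x^2+\hat x\hat v+\hat v^2).$$

These are the diagonal and off-diagonal entries of the cube of the $3\times3$ matrix $\hat xI+\hat v(J-I)$.

From now on, measure residuals in the coordinates $\lambda^{-1}\log$. Then (8) differs from (7) by $O(1/\lambda)$, so it cycles robustly for large $\lambda$ by (R2). Let $n$ be the number of cells. In the dominant case, also take $\lambda$ so large that every $\hat\ell$ exceeds $n3^n\max\hat w$.

### Step 3: A matrix with prescribed zeros

Let $q\ge n$ be a power of 3. Choose an additive surjection $\sigma:\mathbb F_q\to\mathbb Z_3$, and give the cells distinct slopes $m_k\in\mathbb F_q$.

Define a matrix $X$ whose columns are the points $\omega=(a,a')\in\mathbb F_q^2$. Its rows are the triples $(k,\Lambda,i)$, where $\Lambda$ is a line of slope $m_k$ and $i\in\mathbb Z_3$. Its entries are

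$$X_{(k,\Lambda,i),\omega}=\sqrt{3/q}\cdot\begin{cases}\hat x_k&\omega\in\Lambda,\ i=\sigma(a),\\ \hat v_k&\omega\in\Lambda,\ i\ne\sigma(a),\\ 0&\omega\notin\Lambda.\end{cases}$$

Let $S$ be the support of $X$. If $\Lambda$ has intercept $\beta$, define the *type* of the row to be

$$\Big(k,\ i,\ \big(\sigma(\beta/(m_k-m_{k'}))\big)_{k'\ne k}\Big).$$

There are at most $n3^n$ types. Define a symmetric matrix $Y_0$ as follows.

- For rows of different cells, the two lines meet in one point. If the rows hold variables $y$ and $y'$ there, the entry is $\hat w_{yy'}$. It is 0 if either one is an absent gate.
- For rows of the same cell, the entry is that cell's $\hat\ell$ if their types agree, and 0 otherwise.

Lines with intercepts $\beta,\beta'$ meet at $a=(\beta'-\beta)/(m_k-m_{k'})$. So every entry of $Y_0$ depends only on the two types. In the dominant case the matrix indexed by types is diagonally dominant, and $Y_0$ is PSD.

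Consider a position of $S$ that holds the variable $y$ of cell $k$. There, $Y_0X$ equals $\sqrt{3/q}$ times the numerator of (8). The three rows on a line have Gram matrix $(\hat x_kI+\hat v_k(J-I))^2$, and parallel lines are disjoint. So at the same position $XX^\top X$ equals

$$\sqrt{3/q}\,\Big(\pi_y+\frac3q\,\hat y\sum_{k'\ne k}(\hat x_{k'}^2+2\hat v_{k'}^2)\Big).$$

Let $C$ equal $\sqrt{3/q}\,\hat c_y$ at this position. For large $q$, (R2) shows that

$$X^+=X\otimes\big(Y_0X\oslash(XX^\top X+C)\big)^\eta\quad\text{on }S\tag{9}$$

cycles robustly, as a system in the network's variables. Off $S$, let $C$ be one positive constant larger than every entry of $Y_0X$.

Let $\Gamma$ be the group of maps $(\omega,i)\mapsto(\pm\omega+\omega_0,\ \pm i+\sigma(a_0))$, with equal signs and $\omega_0=(a_0,a_0')$. It permutes rows and columns and preserves $Y_0$ and $C$. Its orbits on $S$ correspond exactly to the network's variables.

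### Step 4: Making the zeros attracting

We now generate the term $C$ from additional rows and columns. For $\delta>0$, put $Z=C^\top/\delta^2$ and

$$\bar M=\begin{pmatrix}X&\delta I\\ \delta I&Z\end{pmatrix}.$$

Let $\mathcal E$ be the set of nonzero positions outside the block $X$. For $e\in\mathcal E$, let $\bar s_e$ be the entry and $E_e$ the matrix unit at $e$. Let $M$ be $\bar M$ with each $\bar s_e$ replaced by a variable $s_e>0$. For $\tau\ge0$, put

$$W=\operatorname{diag}(Y_0,0)+\tau J+\sum_e\bar s_e^2E_eE_e^\top,\qquad \Delta=MM^\top M-WM.$$

Let $O\ge0$ be the off-diagonal part of $ZZ^\top$. At $\tau=0$ and $s=\bar s$, multiplication gives

$$\Delta=\begin{pmatrix}(XX^\top-Y_0)X+\delta^2X+C&\delta\,[XX^\top-Y_0+(X+Z^\top)Z]\\ \delta\,[(X^\top+Z)X+O]&\delta^2(X^\top+Z)+OZ\end{pmatrix}.$$

For small $\delta$, this is positive at every position outside $S$. In the top left block this follows from the choice of $C$. In the top right it follows from $Z^\top Z=\delta^{-4}CC^\top$. In the bottom blocks it follows from $ZX>0$ and $Z>0$.

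On $S$, the ratio $WM\oslash MM^\top M$ equals

$$(Y_0X+\delta^2X)\oslash(XX^\top X+2\delta^2X+C),$$

which tends to the ratio in (9) as $\delta\to0$. Fix $\delta$ small, and then $\tau>0$ small, so that both the robust cycle and the positivity persist.

Next let $V=\{1,\dots,\nu\}^{\mathcal E}$ and $U=J/|V|$. Let $\Pi_e$ be the orthogonal projection of $\mathbb R^V$ onto the functions of coordinate $e$. Its entries are $\nu/|V|$ where the two $e$-coordinates agree, and 0 elsewhere. The matrices $U$ and $R_e=\Pi_e-U$ are mutually orthogonal projections. Define

$$A=M\boxtimes U+\sum_es_e\,E_e\boxtimes R_e,\qquad Y=W\boxtimes U+\sum_e\bar s_e^2\,E_eE_e^\top\boxtimes R_e.$$

Block $e$ of $A$ is $s_e\Pi_e$, so $A\ge0$. Also,

$$Y=\big(\operatorname{diag}(Y_0,0)+\tau J\big)\boxtimes U+\sum_e\bar s_e^2\,E_eE_e^\top\boxtimes\Pi_e.$$

So $Y$ is positive, and it is PSD whenever $Y_0$ is. Orthogonality gives

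$$YA=WM\boxtimes U+\sum_e\bar s_e^2s_e\,E_e\boxtimes R_e,$$

$$AA^\top A=MM^\top M\boxtimes U+\sum_es_e^3\,E_e\boxtimes R_e.$$

Hence (2) preserves the form of $A$. On $S$ it uses the ratio $WM\oslash MM^\top M$. On $\mathcal E$ it acts by

$$s_e^+=s_e\left(\frac{(WM)_e+(\nu-1)\bar s_e^2s_e}{(MM^\top M)_e+(\nu-1)s_e^3}\right)^\eta\ \xrightarrow[\nu\to\infty]{}\ s_e\,(\bar s_e/s_e)^{2\eta}.$$

The group $\Gamma$ acts on $M$, with the last columns permuted like the rows of $X$ and the last rows like the columns of $X$. The update commutes with this action. So for $\Gamma$-invariant $s$, there is at each time one equation per network variable and one per orbit of $\mathcal E$.

The limiting equation for $s$ multiplies $\log(s_e/\bar s_e)$ by $1-2\eta$. Apply (R3), then (R2) with $\nu$ large, and finally (R1). This yields a matrix $Y$ and an exact nonconstant periodic orbit of (2), with $s$ as close to $\bar s$ as desired.

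At a zero entry of $A$, the difference $AA^\top A-YA$ is one of two quantities. Outside the blocks of $\mathcal E$, it is an entry of $\Delta/|V|$ off $S$. Within block $e$, it is $(\Delta_e-s_e^3+\bar s_e^2s_e)/|V|$. Both are positive when $s$ is close to $\bar s$, independently of $\nu$. Since $YA>0$, the update ratio at every zero entry lies in $(0,1)$ along the whole orbit.

### Step 5: A positive start

All numerators and denominators are positive on the orbit. So the $L$-fold update extends smoothly to a neighborhood of an orbit point $A^*$ in the space of real matrices. Let $\mathcal D$ be its derivative at $A^*$, and let $\pi$ be the projection onto the zero entries.

Then $\pi\mathcal D=\Theta\pi$, where $\Theta$ is diagonal with diagonal entries in $(0,1)$. Thus $\pi$ annihilates the spectral subspace for the eigenvalues of modulus at least 1, and its restriction to $E^s$ is onto. Consequently $\pi$ is a submersion on the stable manifold at $A^*$.

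That manifold therefore contains a matrix near $A^*$ whose formerly zero entries are all positive. Its iterates approach the cycle. A KKT point on the cycle would be a fixed point, which is impossible because the cycle is nonconstant. This proves Lemma 2. □

### Updating the time factor does not help

Theorem 4's nonconvergence persists for TensorCast's alternating $A$- and $T$-steps, with one time slice and no $\mathcal X$ term. Absorb $\sqrt{t_j}$ into column $j$ of $A$. The $A$-step becomes (2), and the $T$-step multiplies column $j$ by

$$\big((A^\top YA)_{jj}/(A^\top AA^\top A)_{jj}\big)^{1/2}.$$

This preserves the form and the symmetry used in Step 4. As $\nu\to\infty$, the multiplier tends to $(\sum\bar s_e^2s_e^2/\sum s_e^4)^{1/2}$, with sums over the positions of $\mathcal E$ in the corresponding column of $M$. This limit equals 1 at $s=\bar s$.

To first order, the $T$-step subtracts from $\log(s_e/\bar s_e)$ its weighted column mean. The limiting map on $s$ therefore has eigenvalues only in $\{0,1-2\eta\}$, and (R3) applies again. For $s$ near $\bar s$ and large $\nu$, the multipliers are close enough to 1 that the zero entries remain attracting. Step 5 is unchanged.
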